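# Sharp Buffer Sizes for Stochastic Gradient MCMC in Low-Signal GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered stochastic gradients estimate the score of a state space model from a short window of data. Aicher, Putcha, Nemeth, Fearnhead and Fox state geometric bounds on the resulting bias for log-concave models. They find empirically that buffering also helps for a GARCH(1,1) process observed in noise, which their theory does not cover. We determine how far the guarantee extends to this model. We consider the gradient in the noise scale $\tau$ and worst-case data bounded by $M\tau$, as the signal-to-noise parameter $a=\alpha/\tau^2$ tends to zero with the GARCH coefficients fixed. There is a critical magnitude $M_*$, which we bound explicitly. For $M<M_*$ no buffer is needed. For $M>M_*$ a buffer of size $a^{-k/2}$ is necessary and sufficient up to logarithmic factors, where $k$ is the tail index of the volatility. This happens although the volatility recursion contracts at a rate that does not depend on $a$. When all observations exceed a fixed supercritical level, the particle gradient with the locally optimal proposal needs at least $a^{-k}$ work, again up to logarithmic factors.

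## 1 Introduction

State space models (SSMs) describe a time series through a latent Markov chain. Their exact score requires a pass over the whole series. Stochastic gradient MCMC avoids this cost by using a short subsequence, padded with $B$ observations on each side to account for temporal dependence (Ma et al., 2017; Aicher et al., 2019a).

Aicher et al. (2019b) combine this *buffer* with a particle filter to treat nonlinear SSMs. Their bias bound has a buffering term of order $L^B$ and a particle term of order $1/N$. For log-concave models they bound $L$ by the contraction rate of the prior dynamics. Their third example, a GARCH(1,1) process observed in noise, is not log-concave, and they list relaxing log-concavity as future work.

Existing forgetting results do not determine the buffer size for this model. Whiteley (2021) assumes linear Gaussian dynamics and log-concave likelihoods. Douc, Fort, Moulines and Priouret (2009), Douc, Moulines and Ritov (2009), and Gerber and Whiteley (2017) allow nonlinear dynamics, but their rates are upper bounds in terms of minorization or coupling constants. Noisy GARCH models are well established in econometrics (Harvey et al., 1992; Fiorentini et al., 2004). We know of no sharp forgetting rate for them.

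In this work, we find the worst-case buffer size for bounded data when the GARCH intercept is small relative to the noise variance. We study the gradient in the noise scale. First, we identify a critical magnitude of the data below which no buffer is needed. Second, we prove upper and lower bounds above this magnitude that match up to logarithmic factors. The buffer must grow as a power of the noise-to-signal ratio, with exponent half the tail index of Kesten (1973). Third, we show that the particle estimator with the locally optimal proposal can need the square of this amount of work.

For example, take GARCH coefficients $\beta=0.1$ and $\gamma=0.85$. Observations within $2.2$ noise standard deviations of zero can then require a buffer that grows faster than $(\tau^2/\alpha)^2$. The volatility recursion contracts at rate $0.95$ for every $\alpha$ and $\tau$.

## 2 Background

### 2.1 The GARCH Model with Noise

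Let $Z_t,\varepsilon_t$ be independent standard normal variables. The model is
$$X_t=\sigma_tZ_t,\qquad \sigma_{t+1}^2=\alpha+\beta X_t^2+\gamma\sigma_t^2,\qquad Y_t=X_t+\tau\varepsilon_t,$$
with $\sigma_1^2=\alpha/(1-\beta-\gamma)$. Throughout, $\beta,\gamma>0$ are fixed and $\beta+\gamma<1$.

We measure $X_t$ and $Y_t$ in units of $\tau$, and write
$$a=\alpha/\tau^2,\qquad \ell=\log(1/a),\qquad V_t=\sigma_t^2/\tau^2,\qquad v_0=a/(1-\beta-\gamma).$$
Then $V_{t+1}=a+A_tV_t$, where the $A_t$ are independent copies of $A=\beta Z^2+\gamma$. This random map has mean Lipschitz constant $\beta+\gamma$ for every $a$.

The *tail index* is the unique $k>1$ with $\mathbb EA^k=1$. The stationary volatility has a power tail with this exponent (Kesten, 1973; Goldie, 1991).

### 2.2 Buffered Stochastic Gradients

By Fisher's identity, the score in $\log\tau$ is
$$g=\sum_{t=1}^T\big(y_t^2-1+\mathbb E[\xi_t\mid y_{1:T}]\big),\qquad \xi_t=X_t^2-2y_tX_t.$$
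Let $\mathcal S$ be a random interval of length at most $S$, with $\Pr(t\in\mathcal S)>0$ for all $t$. Let $\mathcal S^*$ extend it by $B$ points on each side, truncated to $\{1,\dots,T\}$. The buffered gradient is
$$\hat g(S,B)=\sum_{t\in\mathcal S}\frac{y_t^2-1+\mathbb E[\xi_t\mid y_{\mathcal S^*}]}{\Pr(t\in\mathcal S)},$$
where the volatility restarts from $v_0$ at the left end of $\mathcal S^*$. Its bias is
$$\delta(S,B)=|\mathbb E_{\mathcal S}\hat g-g|=\Big|\sum_{t=1}^T\mathbb E_{\mathcal S}\big[\mathbb E[\xi_t\mid y_{\mathcal S^*}]-\mathbb E[\xi_t\mid y_{1:T}]\ \big|\ t\in\mathcal S\big]\Big|.\tag{1}$$
A lower bound for this coordinate is also a lower bound for the bias of the whole gradient vector.

The particle gradient $g^{\rm PF}(S,B,N)$ replaces each window expectation by a weighted average over $N$ ancestral paths, with multinomial resampling at every step. We use the locally optimal proposal, as in the GARCH experiments of Aicher et al. (2019b). A particle with volatility $v$ draws $X_t\sim\mathcal N(y_t\rho,\rho)$, where $\rho=v/(1+v)$, and receives weight proportional to $p(y_t\mid V_t=v)$. We write $\delta(S,B,N)=|\mathbb Eg^{\rm PF}-g|$.

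## 3 Error Analysis

We first define the critical magnitude (Proposition 1). We then bound the buffering error (Theorems 1–3) and the particle error (Theorem 4). The positive constants $c,C$ depend only on $\beta$, $\gamma$ and the stated bounds on the data. Each theorem holds for all $a$ below a threshold that depends on the same quantities.

### 3.1 A Critical Magnitude for the Data

Set $a=0$ and $V_1=1$, and define
$$\mathcal L_n(m)=\mathbb E\prod_{t=1}^n e^{mX_t-X_t^2/2},\qquad M_*=\inf\Big\{m\ge0:\ \limsup_n\tfrac1n\log\mathcal L_n(m)>0\Big\}.$$
Here $\mathcal L_n(m)$ is a likelihood ratio against pure noise, and it is nondecreasing in $m$. Above $M_*$, self-sustained volatility explains data of magnitude $m$ exponentially better than noise does.

**Proposition 1 (Location of the Threshold).**
$$\frac{1-\gamma}{\beta}\le M_*^2\le\frac{1-\gamma}{\beta}+3.$$
*In particular, $M_*>1$.*

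### 3.2 Buffering Error Bounds

**Theorem 1 (Below the Threshold).** *Let $0<M<M_*$. If all $|y_t|\le M$, then $\delta(S,B)\le CTa^{c}$ for every $S\ge1$ and $B\ge0$.*

**Theorem 2 (Upper Bound).** *Let $M>0$. If all $|y_t|\le M$, then for every $S$ and $B$,*
$$\delta(S,B)\le CTa^{-C}\exp\big(-B\,a^{k/2}\ell^{-C}\big).$$

Thus geometric decay survives the loss of log-concavity. The next theorem shows that the power $k/2$ in the rate cannot be improved.

**Theorem 3 (Lower Bound).** *Let $M>M_*$. There is a level $m=m(a)\in[1,(M_*+M)/2]$ with the following property. Suppose that*
$$T\ge a^{-k},\qquad S+2B\le a^{-k/2}\ell^{-4k-4},\qquad 0\le\Delta\le c/(S+2B).$$
*Then $m+\Delta\le M$, and every series with all $|y_t|\in[m+\Delta/2,\ m+\Delta]$ has $\delta(S,B)\ge cT$.*

Fix a sufficiently small tolerance $\epsilon>0$. Let $B_*(a)$ be the least buffer size from which $\delta\le\epsilon T$ holds for all $S$, all $T$ and all data bounded by $M$. Theorems 1–3 give
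$$B_*(a)=0\ \text{ for small }a\quad(M<M_*),\qquad\qquad \lim_{a\to0}\frac{\log B_*(a)}{\log(1/a)}=\frac k2\quad(M>M_*).$$

We note two further consequences of Theorem 3 and its proof.

- Average the bias over constant-magnitude series, with the magnitude uniform on $[0,M]$. The result is at least $cT/(S+2B)$ throughout the range of the theorem. So even without tuning the data, the decay in this range is no faster than polynomial.
- A short and a long series of magnitude $m$ contain the same window, but their exact terms $\mathbb E[\xi_t\mid y_{1:T}]$ differ by a constant. No rule that sees only the window can approximate both. In particular, changing the initial distribution of the window cannot make all these terms accurate.

We now sketch the proofs, which are given in full in the Appendix. The posterior volatility has a low phase, $V_t\asymp a$, and a high phase, $V_t\asymp1$. Climbing from low to high has prior weight about $a^k$, while descending has weight about $1$. Let $r$ be the ratio of the likelihoods of the future data in the two phases. The posterior then climbs at rate about $ra^k$ and descends at rate about $1/r$. One of these rates is always at least $a^{k/2}$. At a suitable level $m$, both are this small.

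The same square root governs finite-size effects at first-order phase transitions (Privman and Fisher, 1983). To justify the picture for arbitrary bounded data, we prove a bound on the logarithmic derivative of the likelihood that is uniform in $a$ and $T$ (Lemma A.1). It takes the place of log-concavity.

### 3.3 Particle Error Bound

**Theorem 4 (Particle Lower Bound).** *Let $M_*<M_1\le M$. Suppose that all $|y_t|\in[M_1,M]$, that $T\ge C\ell$, and that*
$$N\cdot\min(S+2B,\,T)\le a^{-k}\ell^{-4k-4}.$$
*Then $\delta(S,B,N)\ge cT$.*

This result requires no tuning of the data, and it covers the full-sequence filter. Taking $S=T=\lceil C\ell\rceil$ shows that a bound $\delta\le C'T/N$ valid for all $N$ must have $C'\ge a^{-k}\ell^{-C}$. The particles pay the full price of climbing because their weights are almost equal until one of them nears the high phase. Related difficulties are known for cloning algorithms near dynamical phase transitions (Nemoto et al., 2016).

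## 4 Discussion

For the noisy GARCH model with $M>M_*$, there is no bias bound $C_aTL^B$ with $L<1$ independent of $a$ and $C_a$ polynomial in $1/a$. The worst-case buffer is set by the tail index of the volatility rather than by its contraction rate.

Aicher et al. (2019b) attribute the success of unbuffered gradients on their exchange rate data to a fitted $\beta$ near zero. In the regime studied here, decreasing $\beta$ has two effects. It raises $M_*$ like $\beta^{-1/2}$, so more data sets need no buffer. It also sends $k$ to infinity, so the worst-case exponent above the threshold grows without bound.

Our results concern worst-case bounded data and the gradient bias at a fixed parameter. We do not treat $M=M_*$, typical data from the model, or the stationary law of the sampler. We also do not prove an upper bound matching Theorem 4.

# Appendix

## A Error Analysis Proofs

Sections A.1 and A.2 contain estimates used throughout. Sections A.3–A.6 prove the results in the order stated. Constants may change from line to line, and $o(1)$ refers to $a\to0$. Changing the signs of $y_t$ and $X_t$ together preserves the model and $\xi_t$, so we assume $0\le y_t\le M$.

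### A.1 Smoothing Chains

Define
$$G_y(x)=\cosh(yx)e^{-x^2/2},\qquad Q_yf(v)=\mathbb E\big[G_y(\sqrt vZ)\,f(a+Av)\big].$$
Then
$$e^{-x^2/2}\le G_y(x)\le\min(e^{M^2/2},\,1+Cx^2),\qquad Q_y1(v)=\frac{e^{y^2v/(2+2v)}}{\sqrt{1+v}}.\tag{A.1}$$
We write $Q^j$ for a product of $j$ such kernels, possibly with different data, and $Q[z^p]$ for $Q$ applied to $z\mapsto z^p$. The *weight* of a set of paths is the prior expectation of $\prod_tG_{y_t}(X_t)$ on that set.

Given a positive terminal function, define $h_t=Q_{y_t}h_{t+1}$ backwards in time. In the associated *smoothing chain*, $X_t$ given $V_t=v$ has density proportional to
$$\mathcal N(x\mid0,v)\,e^{y_tx-x^2/2}\,h_{t+1}(a+\gamma v+\beta x^2).$$
Its volatility kernel is $P_t(v,dz)=Q_{y_t}(v,dz)h_{t+1}(z)/h_t(v)$. Terminal function $1$ gives the posterior. We use $\mathbf P,\mathbf E$ for smoothing chains.

Put $K=1/(2(1-\beta-\gamma))$ and $D_h(v)=vh'(v)/h(v)$.

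**Lemma A.1.** *There are constants $K_0>K_1>0$ with the following property. Let $\mathcal H$ be the class of positive locally Lipschitz functions on $(0,\infty)$ satisfying*
$$-Kv\le D_h(v)\le K_0-K_1\min(v,1)\quad\text{a.e.}$$
*Then $Q_y\mathcal H\subset\mathcal H$ for all $y\in[0,M]$ and all $a\ge0$.*

*Proof.* Let $h\in\mathcal H$. Consider one smoothing step from $v$ to $V'=a+\gamma v+\beta X^2$, and put $Z=X/\sqrt v$ and $\mu=\mathbf EZ^2$. We differentiate $Q_yh$ in $v$, first holding $Z$ fixed and then holding $X$ fixed:
$$D_{Q_yh}(v)=\mathbf E\big[e(X)+D_h(V')(1-a/V')\big],\qquad e(x)=\tfrac12\big(yx\tanh(yx)-x^2\big),\tag{A.2}$$
$$D_{Q_yh}(v)=\tfrac12(\mu-1)+\mathbf E\big[D_h(V')\,\gamma v/V'\big].\tag{A.3}$$
Differentiation under the integral is valid because $V'\ge\gamma v$ and $h,h'$ grow at most polynomially.

*Lower bound.* If $\mu\le1$, then (A.2) is at least $-v/2-K(\beta+\gamma)v=-Kv$. If $\mu\ge1$, then (A.3) is at least $-K\gamma v\ge-Kv$.

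*Upper bound.* With $K_1=M^2/(2\beta)$,
$$e(x)+x^2/4\le\min(M^2x^2/2,\ M^2/4)\le K_1\min(\beta x^2,1).\tag{A.4}$$
Suppose first that $v\ge R_1:=\max(1/\gamma,M^2)$, so that $V'\ge1$. If $\mu\le1$, then (A.3) is at most $K_0-K_1$. If $\mu\ge1$, then (A.2) is at most $K_0-K_1+(M^2-v\mu)/4\le K_0-K_1$.

Now let $v<R_1$. Since $h(z)e^{Kz}$ is nondecreasing, so is the density of $|Z|$ multiplied by $\exp((1+v+2K\beta v)z^2/2)$. Hence $|Z|$ stochastically dominates a fixed multiple of a half-normal variable. It follows that $\mathbf E[\gamma v/V']\le1-c_1$, where $c_1\in(0,1)$ does not depend on $K_0$. Set $K_0=4K_1/c_1$.

- If $\mu\le c_1K_0$, then (A.3) is at most $K_0-c_1K_0/2\le K_0-K_1$.
- If $\mu>c_1K_0$, then (A.4) shows that (A.2) is at most $K_0-v\mu/4\le K_0-K_1v$. ∎

From now on all terminal functions lie in $\mathcal H$, which contains $1$. Thus every $h_t$ satisfies
$$e^{-K(v-w)}\le h_t(v)/h_t(w)\le(v/w)^{K_0}\qquad(0<w\le v).\tag{A.5}$$

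Put $\zeta_t=|X_t|\sqrt{1+1/V_t}$, which bounds both $|X_t|$ and $|Z_t|$. For $\kappa\ge1$, call two states $v,w$ *$\kappa$-close* if $\max(v,w)\le\kappa\min(v,w,1)$.

**Lemma A.2.** *For $a\le1$, every smoothing chain has the following properties.*

(a) *$\mathbf E[e^{\zeta_t^2/4}\mid V_t]\le C$, and $\mathbf E[V_{t+j}\mid V_t]\le\gamma^jV_t+C_V$ for a constant $C_V\ge1$. From a bounded initial state, each moment of $V_t$ is uniformly bounded.*

(b) *$\mathbf E[|X_t|+|\xi_t|\mid V_t]\le C\min(V_t,1)^{1/2}$ and $\mathbf E[X_t\mid V_t]\ge0$. If $y_t\ge1$, then $\mathbf E[X_t\mid V_t]\ge c\min(V_t,1)$.*

(c) *If $v,w$ are $\kappa$-close, then $P_t(v,\cdot)$ and $P_t(w,\cdot)$ can be coupled to agree with probability at least $e^{-C\kappa}$.*

*Proof.* With $\rho=v/(1+v)$, the density of $\zeta_t$ at $u$ is proportional to
$$e^{-u^2/2}\cosh(y_t\sqrt\rho\,u)\,h_{t+1}(a+\gamma v+\beta\rho u^2).$$
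The logarithmic derivative of the last factor lies in $[-2K\beta u,\ 2K_0/u]$. Comparing likelihood ratios, $\zeta_t$ lies stochastically between a fixed multiple of a half-normal variable and the law with density proportional to $u^{2K_0}e^{-u^2/2}\cosh(Mu)$.

Part (a) follows, using $V_{t+1}\le a+\gamma V_t+\beta\zeta_t^2$ and Minkowski's inequality. Part (b) follows from $|X_t|=\sqrt\rho\,\zeta_t$ and $\mathbf E[X_t\mid V_t]=\mathbf E[|X_t|\tanh(y_t|X_t|)\mid V_t]$.

For (c), let $w\le v$. The kernel $Q_y(v,\cdot)$ has density
$$q(v,z)=(2\pi\beta vu)^{-1/2}e^{-u/(2\beta v)}G_y(\sqrt{u/\beta}),\qquad u=z-a-\gamma v>0.$$
With $P_t(v,\cdot)$-probability at least $1/2$, we have $cv/(1+\kappa)\le u\le Cv$. For such $z$, the corresponding variable for $w$ is $u+\gamma(v-w)\in[u,Cv]$. So (A.1) gives $q(w,z)\ge e^{-C\kappa}q(v,z)$. Also $h_t(v)/h_t(w)\ge e^{-K\kappa}$. Hence $P_t(w,\cdot)\ge e^{-C\kappa}P_t(v,\cdot)$ on this set. ∎

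### A.2 Moving Between the Phases

We now take $a>0$ small, so that all states lie in $[a,\infty)$. Use $G_y(x)\le1+Cx^2$ and $(A+a/v)^p\le A^p+p(a/v)(A+1)^{p-1}$ to obtain
$$Q[z^p](v)\le(\mathbb EA^p+Cv+Ca/v)\,v^p\qquad(1\le p\le k,\ a\le v\le1).\tag{A.6}$$
Since $G_y$ is bounded, we also have $Q[z](v)\le Cv$ for every $v\ge a$.

Fix a small $\eta\in(0,1)$ and a large $b\ge8/(1-\beta-\gamma)$, and put
$$\mathsf{Low}=[a,ba],\qquad\mathsf{Mid}=(ba,\eta],\qquad\mathsf{High}=(\eta,\infty).$$
By (A.6), we can choose $\eta,b$ so that $Q[z](v)\le\chi v$ on $\mathsf{Mid}$, for some $\chi<1$. Consequently,
$$\text{paths that start and stay in }\mathsf{Mid}\text{ for }j\text{ steps have weight at most }\chi^j/a.\tag{A.7}$$

**Lemma A.3.** *Let $R=18C_V$. There is a constant $C_1$ such that the following hold.*

(a) *$h_t(a)\ge e^{-Ca}h_{t+1}(a)$.*

(b) *Let $v\le\eta$ and let $\vartheta\le1/a$ be a stopping time. The paths from $v$, run until $\vartheta$, that avoid $\mathsf{High}$ before $\vartheta$ have weight at most $C$.*

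(c) *If $v\le R$ and $C_1\ell\le j\le1/a$, then $Q^j(v,\mathsf{Low})\ge c$.*

(d) *If in addition $z\in[a,R]$, then $Q^j(v,[z,Cz])\ge ca^k/\ell$.*

*Proof.* (a) By (A.1) and (A.5), $h_t(a)/h_{t+1}(a)\ge\mathbb E\exp(-aZ^2/2-KaA)$. Apply Jensen's inequality.

(b) For $v\le\eta$, we have $Q1(v)\le1+Cv$ and $Q[z](v)\le\chi v+Ca$. Thus $\varphi(v)=1+C'v$, with $C'$ large, satisfies $Q\varphi\le(1+Ca)\varphi$ on $[a,\eta]$. Optional stopping gives the claim.

(c) For $j\ge C\ell$, the prior satisfies $\mathbb EV_j\le(\beta+\gamma)^jR+v_0\le2v_0$. For $j\le1/a$, it satisfies $\mathbb E\sum_{t<j}X_t^2\le C$. By Markov's inequality, with probability at least $1/2$ we have both $V_j\le8v_0$ and $\sum_{t<j}X_t^2\le4C$. Now use (A.1).

(d) We use the standard change of measure for Kesten recursions (Goldie, 1991; see Rhee et al., 2025, for exit times of the unconditioned recursion). Tilt each multiplier by $A^k$, and put $\Pi_i=A_1\cdots A_i$. Under the tilted law, $\log\Pi_i$ is a random walk with positive drift and increments with all moments. Its expected number of visits to any unit interval is therefore bounded by a constant.

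Let $\vartheta$ be the first $i\ge0$ with $a\Pi_i\ge z$. With tilted probability at least $1/2$,
$$\vartheta\le C\ell,\qquad \sum_{i\le\vartheta}\Pi_i^{-1}\le C,\qquad \sum_{i<\vartheta}a\Pi_i\le Cz,\qquad a\Pi_\vartheta\le Cz.$$
The first two bounds follow from the strong law of large numbers. The third follows by summing the visit bound over unit intervals below $\log(z/a)$ and applying Markov's inequality. For the fourth, the same sum bounds the probability of a logarithmic overshoot above $x$ by $C\sum_{i\ge0}\tilde{\mathbb P}(\log A>x+i)$.

Hence, for some fixed $i_0\le C\ell$, these bounds hold with $\vartheta=i_0$ with tilted probability at least $c/\ell$. Undoing the tilt multiplies by $\Pi_{i_0}^{-k}\ge ca^k$.

Start the volatility in $\mathsf{Low}$. On this event,
$$V_i=\Pi_i\Big(V_0+a\sum_{s=1}^i\Pi_s^{-1}\Big)\in[a\Pi_i,\ Ca\Pi_i]\qquad(i\le i_0).$$
So $V_{i_0}\in[z,Cz]$ and $\sum_{i<i_0}X_i^2\le\beta^{-1}\sum_{i\le i_0}V_i\le C$. These paths have weight at least $ca^k/\ell$. Precede them by $j-i_0$ steps as in (c), enlarging $C_1$ if necessary. ∎

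Fix $n=\lceil C_2\ell\rceil$, with $C_2\ge C_1$ sufficiently large.

**Lemma A.4.** *Suppose a smoothing chain started from $w$ at time $t$ avoids $\mathsf{High}$ throughout $[t,t+3n]$ with probability at least $1/2$. Then $h_t(w)\le Ch_{t+2n}(a)$.*

*Proof.* Take $t=0$. By (A.5), (A.7) and Lemma A.3(a), the probability of staying in $\mathsf{Mid}$ throughout $[2n,3n]$ is at most $Ca^{-K_0-1}\chi^n\le1/4$.

Let $\vartheta$ be the first visit to $\mathsf{Low}$ at or after time $2n$. With probability at least $1/4$, we have $\vartheta\le3n$ and the chain avoids $\mathsf{High}$ before $\vartheta$. On this event, $h_\vartheta(V_\vartheta)\le Ch_\vartheta(a)\le Ch_{2n}(a)$. Lemma A.3(b) therefore bounds its probability by $Ch_{2n}(a)/h_0(w)$. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* At $a=0$ we have $\mathcal L_j(m)=Q_m^j1(1)$ and
$$Q_m[e^{z/(2\beta)}](v)=\exp\big((m^2+\gamma/\beta)v/2\big).$$
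If $m^2\le(1-\gamma)/\beta$, this is at most $e^{v/(2\beta)}$. Then $\mathcal L_j(m)\le e^{1/(2\beta)}$ for all $j$, which proves the lower bound.

For the upper bound, put $\nu=\beta/(1-\gamma)<1$ and $d=\sqrt\nu/2$. Let $U_t$ be independent and uniform on $[m(1-d),m(1+d)]$, and let $V_{t+1}=\gamma V_t+\beta U_t^2$. Using this law for importance sampling, Jensen's inequality gives
$$\log\mathcal L_j(m)\ge\sum_{t\le j}\mathbb E\Big[mU_t-\frac{U_t^2}2-\frac{U_t^2}{2V_t}-\frac12\log(2\pi V_t)+\log(2md)\Big].$$
Up to $O(\gamma^t)$, the variable $V_t/\nu$ is a weighted average of the earlier $U_s^2$. Hence $\mathbb E[1/V_t]\le\mathbb E[U^{-2}]/\nu+O(\gamma^t)$ and $\mathbb E\log V_t\le\log(\nu\,\mathbb EU^2)+O(\gamma^t)$. Substituting $\mathbb EU^2=m^2(1+d^2/3)$ and $\mathbb EU^{-2}=1/(m^2(1-d^2))$ yields
$$\liminf_j\frac2j\log\mathcal L_j(m)\ge m^2\Big(1-\frac\nu{12}\Big)-\frac{1+\nu/12}{\nu(1-\nu/4)}-\log\big(2\pi(1+\nu/12)\big).$$
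At $m^2=1/\nu+3$, the right side is at least $8/3-4/9-2>0$. ∎

*Proof of Theorem 1.* Choose $m\in(M,M_*)$ such that $p=1-M/m\le1/2$. Then $G_y\le G_m^{1-p}$ for $y\le M$.

*Step 1: a contraction.* First take $a=0$, and put $u_j=\sup_vQ_m^j1(v)$. For $v\ge e^{m^2}$, (A.1) gives $Q_m^j1(v)\le u_{j-1}$. For smaller $v$, (A.5) with data bound $m$ gives $Q_m^j1(v)\le C\mathcal L_j(m)$. Thus $u_j\le C\max_{i\le j}\mathcal L_i(m)$, which grows subexponentially. By Hölder's inequality,
$$Q^j[z^p](v)\le v^p(\beta+\gamma)^{pj}u_j^{1-p}.$$
Fix $j$ for which this is at most $v^p/4$.

Now take $a>0$ and $v>b'a$. Drive this recursion and the one with $a=0$ by the same innovations. Since $A\ge\gamma$, their ratio stays in $[1,1+j\gamma^{-j}/b']$ for $j$ steps. The derivative of $\log G_y$ with respect to $\log x^2$ is $e(x)\le M^2/4$. So for a large constant $b'$,
$$Q^j[z^p](v)\le v^p/2\qquad(v>b'a).\tag{A.8}$$
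For all $v\ge a$ and $i\le j$, (A.1) also gives $Q^i[z^p](v)\le Cv^p$ and $|Q^i1(v)-1|\le C\min(v,1)$.

*Step 2: the past.* In any window, let $\mu_t$ be the law of $V_t$ given the earlier observations, and put $x_t=\mu_t(z^p)$. Initially $x_t=v_0^p$, and while $x_t$ is small,
$$x_{t+j}\le\frac{x_t/2+Ca^p}{1-Cx_t}.$$
Induction, together with the bounds for $i\le j$, gives $x_t\le Ca^p$ at all times.

*Step 3: the future.* We claim that $h_t(v)\le C'h_t(a)(1+C''v^p)$ for suitable constants $C',C''$. This holds within $j$ steps of the window's end, and it holds for $v\le b'a$ by (A.5). For $v>b'a$, backward induction with (A.8) and Lemma A.3(a) gives
$$h_t(v)\le C'h_t(a)\,e^{Ca}\,(1+Cv^p+C''v^p/2).$$
Take $C''=4C$. The induction closes for small $a$ because $v^p\ge a^p$ and $a=o(a^p)$.

Finally, $\mu_t(h_t)\ge e^{-K}h_t(a)\mu_t([a,1])\ge ch_t(a)$. Therefore
$$\mathbf E\min(V_t,1)^p=\frac{\mu_t(\min(z,1)^ph_t)}{\mu_t(h_t)}\le Cx_t\le Ca^p.$$
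Lemma A.2(b) gives $\mathbf E(|X_t|+|\xi_t|)\le Ca^p$ in every window, including the full series. The theorem follows from (1). ∎

### A.4 Proof of Theorem 2

We couple smoothing chains, an approach used by Douc, Moulines and Ritov (2009). The iteration over blocks follows Hairer and Mattingly (2011).

**Lemma A.5.** *Two copies of a smoothing chain started from $v$ and $w$ can be coupled so that they differ after $j$ steps with probability at most $C(1+v+w)\exp(-ja^{k/2}\ell^{-C})$.*

*Proof.* Call the copies $V$ and $U$. Suppose first that $w\le v\le8C_V$, and run them independently. We show that they become $(C\log\ell)$-close by time $3n$ with probability at least $c(a^k/\ell)^{1/2}$.

*Case 1: $U$ visits $\mathsf{High}$ by time $3n$ with probability above $1/2$.* By Lemma A.2(a), with probability at least $3/4$ both copies have $\zeta_t^2\le C\log\ell$ for all $t<3n$. On this event, all states are at most $C\log\ell$, and all one-step ratios lie in $[\gamma,C\log\ell]$.

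Consider the first time at which $U_t>\eta$ or $U_t\ge V_t$. Either $\eta<U_t<V_t$, or the order of the copies has just changed, or they started equal. In each case they are $(C\log\ell)$-close. This occurs by time $3n$ with probability at least $1/4$.

*Case 2: otherwise.* Lemma A.4 gives $h_0(w)\le Ch_{2n}(a)$. So $\mathbf P(U_{2n}\in\mathsf{Low})\ge c$, by Lemma A.3(c) and (A.5).

With probability at least $1/2$ we have $V_n\le R$. Condition on $V_n=z\le R$, and put $r=h_n(z)/h_{2n}(a)$. Lemma A.3(c,d) and (A.5) give
$$\mathbf P(V_{2n}\in\mathsf{Low}\mid V_n=z)\ge\frac cr,\qquad \mathbf P(U_n\in[z,Cz])\ge\frac{c\,ra^k}{\ell}.$$
Thus the copies are $C$-close at time $2n$ with conditional probability at least $c/r$, and at time $n$ with conditional probability at least $cra^k/\ell$. The larger of these is at least $c(a^k/\ell)^{1/2}$.

At the first close encounter, apply Lemma A.2(c), and keep the copies together once they meet. They then meet within a block of $3n+1$ steps with probability at least $\omega=a^{k/2}\ell^{-C}$.

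For general initial states, use this coupling in blocks that start with $V+U\le8C_V$. In other blocks, run unmatched copies independently. At block boundaries, consider
$$\Phi=\mathbf 1\{V\ne U\}\,(1+x),\qquad x=\frac{\omega(V+U)}{4C_V}.$$
By Lemma A.2(a), the conditional mean of the next $x$ is at most $x/2+\omega/2$.

- If $x\le2\omega$, the conditional mean of the next $\Phi$ is at most $1-\omega/2+x/2$.
- If $x>2\omega$, it is at most $1+3x/4$.

Both bounds are at most $(1-\omega/6)(1+x)$. Iterating proves the lemma. ∎

**Lemma A.6.** *Consider a smoothing chain whose time range contains a window $[s,u)$, with $\mathbf EV_s\le C$. Let $\mathbf E^\circ$ be the posterior expectation for that window alone, started from $v_0$. If $s\le t-B$, $t+B<u$ and $|F(x)|\le C(1+x^2)$, then*
$$|\mathbf EF(X_t)-\mathbf E^\circ F(X_t)|\le Ca^{-K_0}\exp(-Ba^{k/2}\ell^{-C}).$$
*For $t\in[s,u)$, the condition $s\le t-B$ can be dropped if $V_s=v_0$, and the condition $t+B<u$ can be dropped if $h_u=1$.*

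*Proof.* First replace the law of $V_s$ by the point mass at $v_0$. Lemma A.5, Lemma A.2(a) and the Cauchy–Schwarz inequality bound the effect of this change.

Next replace the terminal function $h_u$ by $1$. The two expectations differ by
$$\mathrm{Cov}^\circ\big(F(X_t),h_u(V_u)\big)\big/\mathbf E^\circ h_u(V_u).$$
By (A.5) and Lemma A.2(a), the denominator is at least $ch_u(a)$, and $\|h_u(V_u)\|_4\le Ca^{-K_0}h_u(a)$.

Let $U_{t+1}$ be an independent copy of $V_{t+1}$, and couple the two chains onwards by Lemma A.5. Then $U_u$ is independent of $X_t$, so the covariance equals $\mathbf E^\circ[F(X_t)(h_u(V_u)-h_u(U_u))]$. By Hölder's inequality, its absolute value is at most
$$2\|F(X_t)\|_4\,\|h_u(V_u)\|_4\,\mathbf P(V_u\ne U_u)^{1/2}.$$
Lemma A.5 completes the proof. ∎

Theorem 2 follows by applying Lemma A.6 to each term of (1). ∎

### A.5 Proof of Theorem 3

We first bound the exact gradient. Define
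$$\Psi(y)=\log\mathbb E\exp\sum_{t\le T}(y_tX_t-X_t^2/2)=\log h_1(v_0).$$
This function is convex in $y$, its partial derivatives are $\mathbf EX_t$, and $\Psi(0)\le0$.

**Lemma A.7.** *The full posterior satisfies*
$$\sum_t\mathbf E\xi_t\le-\sum_ty_t\mathbf EX_t+CaT.\tag{A.9}$$
*If all $y_t\in[M_1,M]$ with $M_1>M_*$, then also*
$$\sum_ty_t\mathbf EX_t\ge cT-C\ell.\tag{A.10}$$

*Proof.* Take expectations in (A.2) and sum over $t$. Since $h_{T+1}=1$,
$$\sum_t\mathbf Ee(X_t)=D_{h_1}(v_0)+a\sum_t\mathbf E\frac{D_{h_{t+1}}(V_{t+1})}{V_{t+1}}\ge-K(v_0+aT).$$
Also $\mathbf E\xi_t=-2\mathbf Ee(X_t)-y_t\mathbf EX_t$. This proves (A.9).

For (A.10), first take $a=0$ and constant data $M_1$. For some $c>0$, the sequence $\mathcal L_j/(1+c)^j$ is unbounded. Its record times give arbitrarily large values $\mathcal L_j$ with $\mathcal L_{j+1}\ge(1+c)\mathcal L_j$.

By (A.1), $Q1$ is bounded, and $Q1\le1+c/2$ outside an open interval $I$ with compact closure in $(0,\infty)$. So $Q^j(1,I)\ge c'\mathcal L_j$ at these times. By (A.5), every $h\in\mathcal H$ satisfies $h\ge c''h(1)$ on $I$. Fix $j$ with $c''Q^j(1,I)>2$.

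By Fatou's lemma this inequality persists for small $a>0$. It also persists when the data are increased. Hence $h_t(1)\ge2h_{t+j}(1)$ for all data in $[M_1,M]$. Iterating and using (A.5) gives $\Psi(y)\ge cT-C\ell$. By convexity, $\sum_ty_t\mathbf EX_t\ge\Psi(y)-\Psi(0)$, which proves (A.10). ∎

We also need a sharper form of (A.6). For the rest of the Appendix, let $p=k-1/\ell$. Then $a^p=e\,a^k$ and $\mathbb EA^p\le1-c/\ell$. By (A.6) and (A.1),
$$Q[z^p](v)\le(1-c/\ell)v^p\ \text{ on }[a\ell^2,\ell^{-2}],\qquad Q[z^p(1+z)^{K_0}](v)\le Cv^p\ \text{ on }[a,1].\tag{A.11}$$

*Proof of Theorem 3.* Put $M_1=(M_*+M)/2$.

*Step 1: a stationary smoothing chain.* Fix constant data $m\in[1,M_1]$. The set $\{\log h:h\in\mathcal H,\ h(1)=1\}$ is convex and compact under locally uniform convergence. The map $h\mapsto Q_mh/Q_mh(1)$ acts continuously on it. The Schauder–Tychonoff theorem gives $h\in\mathcal H$ with $Q_mh=\lambda h$. Lemma A.3(a) gives $\lambda\ge e^{-Ca}$.

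The smoothing chain with $h_t=\lambda^{-t}h$ is time-homogeneous. We denote it by $\mathbf P^h$. By Lemmas A.5 and A.2(a), its laws converge in total variation to an invariant law $\pi$ with bounded moments.

Let $x(m)$ be the stationary mean of $X_t$. By Lemma A.6, $x(m)$ is the limit, uniformly in $m$, of the posterior mean at the center of a growing window. So $x$ is continuous. The proof of Theorem 1 gives $x(1)=o(1)$, and (A.10) gives $x(M_1)\ge c$.

*Step 2: choosing the level.* Put $\psi(v)=v/h(v)$. Then $P\psi(v)/\psi(v)=Q_m[z](v)/(\lambda v)$. This ratio is at most $C$ everywhere and at most $\chi e^{Ca}<1$ on $\mathsf{Mid}$. Since $\log\psi$ is $\pi$-integrable, stationarity and Jensen's inequality give
$$0\le\pi\big(\log(P\psi/\psi)\big)\le-c\,\pi(\mathsf{Mid})+C\,(1-\pi(\mathsf{Mid})).$$
Hence $\pi(\mathsf{Low})+\pi(\mathsf{High})\ge c$. Lemma A.2(b) gives $\pi(\mathsf{High})\le Cx(m)$.

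Choose a sufficiently small constant $c_2>0$. By the intermediate value theorem, there is $m\in[1,M_1]$ such that
$$x(m)=c_2\qquad\text{and}\qquad\pi(\mathsf{Low})\ge c.$$
We fix this $m$.

*Step 3: the likelihood ratio of the phases.* We show that $r=h(1)/h(a)$ satisfies
$$r\le Ca^{-k/2}\ell^2.\tag{A.12}$$
Say that a *descent* starts at $t$ if $V_t\in\mathsf{High}$ and the next state outside $\mathsf{Mid}$ is in $\mathsf{Low}$. Define an *ascent* symmetrically. Ascents and descents alternate. In stationarity they therefore have the same probability $J$ of starting at a given time.

A descent must start in $(\eta,\eta/\gamma]$, where $h\ge ch(1)$. It ends where $h\le Ch(a)$. Descents of length $j$ have weight at most $C\chi^j/a$ by (A.7). For $j\le1/a$, they have weight at most $C$ by Lemma A.3(b). Multiplying by $\lambda^{-j}\le e^{Caj}$ and summing over $j$ gives
$$J\le C\ell/r.$$

On the other hand,
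$$3nJ\ge\pi(\mathsf{Low})\inf_{v\in\mathsf{Low}}\mathbf P^h_v(\text{visit }\mathsf{High}\text{ by time }3n).$$
If the infimum is at least $1/2$, then $r\le C\ell^2$. Otherwise Lemma A.4 applies at some $v\in\mathsf{Low}$ and gives $\lambda^{2n}\le C$. Lemma A.3(d), with $z=1$ and $j=2n$, then bounds the infimum below by $cra^k/\ell$. Thus $r^2\le C\ell^3a^{-k}$. In both cases (A.12) holds.

*Step 4: short windows stay in the low phase.* Let $W\le a^{-k/2}\ell^{-4k-4}$, and start from $V_0=v_0$. Let $E_j$ be the event that $V_t>\ell^{-2}$ for some $t\le j$.

Decompose $E_{W+3n}$ at the last state below $a\ell^2$ before the first exceedance. At that state, $h\ge ch(a)$. At the exceedance, (A.5) gives
$$h(z)\mathbf 1\{z>\ell^{-2}\}\le Crh(a)\,\ell^{2k}z^p(1+z)^{K_0}.$$
Therefore (A.11) and (A.12) yield
$$\mathbf P^h(E_{W+3n})\le C(W+3n)\,r\ell^{2k}(a\ell^2)^p\sum_{j\ge1}e^{Caj}(1-c/\ell)^j\le C/\ell.\tag{A.13}$$

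The posterior $\mathbf P^\circ$ for the window $[0,W)$ is $\mathbf P^h$ reweighted by $1/h(V_W)$. By (A.13) and Markov's inequality, with $\mathbf P^h$-probability at least $1/2$ the state $V_W$ satisfies the hypothesis of Lemma A.4. For such a state, $h(V_W)\le C\lambda^{-2n}h(a)\le Ch(a)$. Hence $\mathbf E^h[1/h(V_W)]\ge c/h(a)$.

For any $u\ge1$, (A.5) and Lemma A.2(a) now give
$$\mathbf P^\circ(E_W)\le\mathbf P^\circ(V_W>u)+Ce^{Ku}\,\mathbf P^h(E_W)\le C/u+Ce^{Ku}/\ell.$$
Letting $u$ grow slowly shows that $\mathbf P^\circ(E_W)=o(1)$, uniformly in $W$.

*Step 5: the bias.* Let the data lie in $[m+\Delta/2,m+\Delta]$, where $\Delta\le\min(1,M-M_1)/(S+2B)$. Subscripts $y$ and $m$ distinguish these data from the constant data.

In a window of length $W\le S+2B$, the density $d\mathbf P^\circ_y/d\mathbf P^\circ_m$ is proportional to $\exp\sum_t(y_t-m)X_t$. Its normalizing constant is at least $1$, by Jensen's inequality and Lemma A.2(b). Its second moment is therefore at most $\max_t\mathbf E^\circ_me^{2|X_t|}\le C$. So $\mathbf P_y^\circ(E_W)=o(1)$, and Lemma A.2(b) gives
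$$\mathbf E^\circ_y\xi_t=o(1)\quad\text{uniformly over all such windows and times.}\tag{A.14}$$

For the full series, $T\ge a^{-k}$ and Lemma A.6 give $\sum_t\mathbf E_mX_t=(c_2+o(1))T$. Convexity of $\Psi$ gives
$$\sum_t(y_t-m)(\mathbf E_yX_t-\mathbf E_mX_t)\ge0.$$
All these means are nonnegative, so $\sum_t\mathbf E_yX_t\ge\frac12\sum_t\mathbf E_mX_t$. This is also true when $\Delta=0$. Since $y_t\ge1$, (A.9) gives $\sum_t\mathbf E_y\xi_t\le-c_2T/3$. Combining this with (A.14) in (1) yields $\delta(S,B)\ge c_2T/4$. ∎

### A.6 Proof of Theorem 4

By Lemma A.7, the exact posterior satisfies $\sum_t\mathbf E\xi_t\le-cT$ when $T\ge C\ell$. It therefore suffices to show that the particle estimate of each $\mathbf E\xi_t$ has mean at least $-o(1)$, uniformly over windows.

Consider a window $[0,W)$, with $W\le\min(S+2B,T)$. Append one final resampling step and volatility update. This does not change the mean of the estimator. Let $\vartheta$ be the first time at which some particle has $V_t^{(i)}>\ell^{-2}$.

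The weight of particle $i$ is proportional to $Q_{y_t}1(V_t^{(i)})$. Its next volatility has law $Q_{y_t}(V_t^{(i)},\cdot)/Q_{y_t}1(V_t^{(i)})$. Conditionally on all volatilities up to time $t$, the mean of $\sum_i(V_{t+1}^{(i)})^p$ is therefore
$$\frac{\sum_iQ_{y_t}[z^p](V_t^{(i)})}{N^{-1}\sum_iQ_{y_t}1(V_t^{(i)})}.$$
For $t<\vartheta$, the denominator is at least $1-\ell^{-2}$ by (A.1).

Put $x_t=\mathbb E\big[\sum_i(V_t^{(i)})^p;\ \vartheta\ge t\big]$. Then $x_0=Nv_0^p$, and (A.11) gives
$$x_{t+1}\le(1-c/\ell)\,x_t+CN(a\ell^2)^p.$$
Hence $x_t\le CNa^k\ell^{2k+1}$ for all $t$. By Markov's inequality,
$$\mathbb P(\vartheta\le W)\le\sum_{t=1}^W\ell^{2k}x_t\le CNWa^k\ell^{4k+1}=o(1).$$

On $\{\vartheta>W\}$, every surviving ancestral path satisfies $\beta X_t^2\le V_{t+1}\le\ell^{-2}$, so $\xi_t\ge-2M/(\ell\sqrt\beta)$. On the complement we use $\xi_t\ge-M^2$. The mean of the particle estimate is thus at least
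$$-\frac{2M}{\ell\sqrt\beta}-M^2\,\mathbb P(\vartheta\le W)=-o(1).$$
Summing over $t$ as in (1) gives $\delta(S,B,N)\ge cT$. ∎
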